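\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\prk}{\operatorname{pr}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Low-rank bias, vanishing barriers, and noisy gradient descent\\ in deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether training can reach the low-rank solutions that weight decay favors in deep ReLU networks. At large depth, minimum-norm networks are known to have mean stable rank at most about $\sqrt2$, while stationary points can have arbitrarily high rank. We show that depth makes every high-rank valley of the objective shallow. Take any $n$ inputs and any network of depth $K\gtrsim\ln n$ and width at least $2n$. If its mean stable rank exceeds $\sqrt2+O(\ln n/K)$, then a better network can be reached along a path that preserves all training predictions and raises the objective by a factor of only $1+O(\ln n/K)$. With unpenalized biases, any two networks with the same predictions are connected in this way, and the order $1/K$ is optimal.

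We use this to prove a low-rank bias for noisy gradient descent on arbitrary data. At low temperature $\tau$, it reaches low rank or collapses to zero in time $\exp(O(\ln n/K)/\tau)$. For fixed data and width, a time polynomial in the depth suffices, unless the network becomes sharper than a prescribed power of the depth.
\end{abstract}

\section{Introduction}

Neural networks trained with weight decay tend to have weight matrices with a few dominant singular values. The usual explanation is that such matrices are cheap. Every direction that a deep network carries from input to output is paid for in every layer, so a network of small norm cannot carry many.

\citet{timor2023} made this precise for ReLU networks. Suppose that a network of depth $K'$, with Frobenius norms at most $B$, classifies the data with margin one. Then in every minimum-norm network of depth $K>K'$ that does so, the harmonic mean of the stable ranks $\|W_k\|_F/\|W_k\|_2$ is at most $\sqrt2\,(B/\sqrt2)^{K'/K}\sqrt{1+1/K}$. \citet{jacot2023a,jacot2023b} developed this picture into a theory of low-rank bottlenecks. These results concern networks whose norm is globally optimal or nearly so, and they do not say whether training finds them.

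\citet{kuzborskij2025} therefore studied all stationary points of the logistic loss with weight decay $\lambda$. They proved a bound of order $\lambda^{-1/2}$ on the same mean, which they call the pseudo-rank. This bound does not improve with depth, and it cannot (Remark~\ref{rem:stationary}). So depth lowers the rank of the best solutions but leaves high-rank stationary points in place. Whether depth helps an algorithm depends on how hard it is to leave such points.

One way out is suggested by the second topic of \citet{kuzborskij2025}, merging networks by adding their weights. We can grow a low-rank network on unused neurons, transfer the output to it, and remove the old network. This pays for both networks in all $K$ layers at once, so the objective rises by an amount of order $\lambda K$. We show that it is enough to merge two layers at a time.

\subsection{Our contributions}

We measure rank by the geometric mean of the stable ranks, and keep the name pseudo-rank for it. It is at least the harmonic mean, so our upper bounds apply to both. Throughout, the width is at least $2n$, where $n$ is the sample size.

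\paragraph{All high-rank valleys are shallow.}
The barrier of a network $\theta$ is the amount by which the objective $L_\lambda$ must rise on the way from $\theta$ to a better network. In Section~\ref{sec:barriers} we show that for every dataset, loss, $\lambda$ and $\theta$, at depth $K\gtrsim\ln n$,
\[
\text{Pseudo-rank}\le\sqrt2+O\Big(\frac{\ln n}{K}\Big)
\qquad\text{or}\qquad
\text{Barrier}\le O\Big(\frac{\ln n}{K}\Big)\,L_\lambda(\theta).
\]
The constants are absolute. No teacher network, margin or separation of the inputs is assumed. Thus the conclusion of \citet{timor2023} extends from global minimizers to all minima that are protected by more than a vanishing barrier.

If the network has unpenalized biases, $\sqrt2$ becomes $1$ and we obtain a global statement. For a convex loss, any two networks with non-constant predictions are joined by a path on which the loss never exceeds its larger endpoint value, and the norm exceeds its larger endpoint value by a factor of at most $1+O(\ln n/K)$. The order $1/K$ cannot be improved at any width. Earlier connectivity theorems with weight decay concern shallow networks (see Appendix~\ref{sec:related}).

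\paragraph{Noisy gradient descent reaches low rank.}
In Section~\ref{sec:noise} we consider gradient flow with Gaussian noise of temperature $\tau$. Started at a bounded value of the objective, it reaches pseudo-rank $\sqrt2+O(\ln n/K)$, or collapses to zero, within time
\[
\exp\Big(\frac1\tau\cdot O\Big(\frac{\ln n}{K}\Big)\Big)\qquad(\tau\to0).
\]
So the exponent decreases with depth. We then fix the data and the width and let $K\to\infty$. From a start that is better than the zero network, pseudo-rank $\sqrt2+\ve$ is reached in time \emph{polynomial in $K$}, unless the sharpness exceeds a power of $K$ chosen in advance. To our knowledge, these are the first proofs that a training dynamics attains the bound of \citet{timor2023} in deep ReLU networks on arbitrary data.

\section{Definitions and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The ReLU $(\cdot)_+$ acts entrywise. The training inputs are $x_1,\dots,x_n\in\R^d$ with $n\ge2$, and
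\[
C=6n^5 .
\]

\paragraph{Neural networks.}
A network of depth $K$ computes $f_\theta(x)=z_K$, where
\[
h_0=x,\qquad z_k=W_kh_{k-1}+b_k,\qquad h_k=(z_k)_+ .
\]
All hidden layers have width $m\ge2n$. The input and output dimensions are arbitrary, so a block of consecutive layers is again a network. We treat two models, distinguished by a number $q$.
\begin{itemize}
\item \emph{Without biases} ($q=2$): all $b_k$ are zero. This is the model of \citet{timor2023} and \citet{kuzborskij2025}.
\item \emph{With biases} ($q=1$): the $b_k$ are free and are not penalized.
\end{itemize}
In both models,
\[
\|\theta\|^2=\sum_{k=1}^K\|W_k\|_F^2,\qquad L_\lambda(\theta)=L(\theta)+\frac\lambda2\|\theta\|^2\qquad(\lambda>0).
\]
The loss $L$ is any non-negative, locally Lipschitz function of the \emph{predictions} $(f_\theta(x_i))_{i=1}^n$. The main example is the logistic loss $\frac1n\sum_i\ln(1+e^{-y_if_\theta(x_i)})$, with scalar output, $y_i\in\{\pm1\}$ and $\|x_i\|\le1$. Define
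\[
\Pi(\theta)=\prod_k\|W_k\|_F,\qquad \Lambda(\theta)=\prod_k\|W_k\|_2,\qquad
\prk(\theta)=\Big(\frac{\Pi(\theta)}{\Lambda(\theta)}\Big)^{1/K}.
\]
The pseudo-rank $\prk$ is defined when all weight matrices are non-zero. The function $f_\theta$ is $\Lambda(\theta)$-Lipschitz, and $K\,\Pi(\theta)^{2/K}\le\|\theta\|^2$ by the AM--GM inequality.

\paragraph{Paths and barriers.}
A path is a continuous family $(\theta_s)_{s\in[0,1]}$ of parameters. It is \emph{silent} if the predictions are constant along it. We set
\[
\mathrm{Barrier}(\theta)=\inf\Big\{\max_sL_\lambda(\theta_s)-L_\lambda(\theta)\ :\ \theta_0=\theta,\ L_\lambda(\theta_1)<L_\lambda(\theta)\Big\},
\]
where the infimum is over all paths. It is infinite at global minimizers.

\paragraph{Noisy gradient descent.}
In the model without biases we consider the Langevin dynamics
\begin{equation}\label{eq:langevin}
d\theta(t)=-\nabla L_\lambda(\theta(t))\,dt+\sqrt{2\tau}\,dB(t),
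\end{equation}
where $B$ is a standard Brownian motion. Since $L_\lambda$ is only locally Lipschitz, we understand \eqref{eq:langevin} as the reversible diffusion with invariant law $\mu\propto e^{-L_\lambda/\tau}$ and Dirichlet form $\tau\int\|\nabla g\|^2d\mu$ \citep{fukushima2011}. The output of a run of length $T$ is $\hat\theta=\theta(t)$, with $t$ drawn independently and uniformly from $[0,T]$.

We say that the run \emph{starts at level $E>0$} if $\theta(0)$ has a density
\[
\rho_0(\theta)\le e^{(E-L_\lambda(\theta))/\tau}.
\]
For example, any fixed bounded density supported in $\{L_\lambda\le E_0\}$, with $E_0<E$, satisfies this for small $\tau$.

\section{Barriers and low-rank bias}\label{sec:barriers}

The proofs for this section are in Appendix~\ref{app:barriers}. Our first theorem trades excess rank for a smaller norm, starting from any network.

\begin{theorem}[Escape from high rank]\label{thm:escape}
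In either model, let $\theta$ have non-zero weight matrices. There is a silent path with $\theta_0=\theta$ such that
\[
\max_s\|\theta_s\|^2\le C^{2/K}\|\theta\|^2
\qquad\text{and}\qquad
\|\theta_1\|^2\le\frac{q\,C^{2/K}}{\prk(\theta)^2}\,\|\theta\|^2 .
\]
\end{theorem}

The path rebuilds the network from front to back. Behind a moving boundary, $q$ neurons per layer carry a code that identifies the training point. At the boundary, one layer decodes it into the preactivations of the original network. Ahead of the boundary, nothing has changed. To advance the boundary, we merge the old two-layer subnetwork with its replacement and transfer the output from one to the other. The encoder and the boundary inflate $\Pi$ by a factor polynomial in $n$. This factor is paid once, however far the boundary travels, and homogeneity lets us spread it over all $K$ layers.

\begin{corollary}[Low rank or low barrier]\label{cor:barrier}
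If $\prk(\theta)>\sqrt q\,C^{1/K}$, then
\[
\mathrm{Barrier}(\theta)\le\big(C^{2/K}-1\big)\frac\lambda2\|\theta\|^2 .
\]
For $K\ge2\ln C$, the right side is at most $\frac{4\ln C}{K}L_\lambda(\theta)$.
\end{corollary}

For example, consider a network with biases whose barrier exceeds this bound, such as a global minimizer with non-zero matrices. The product of its $K$ stable ranks is at most $6n^5$. Hence all but $O(\ln n)$ of its layers have stable rank below $2$, whatever the data, the depth and $\lambda$.

\begin{remark}[Stationarity is not enough]\label{rem:stationary}
Take the logistic loss, no biases, $x_i=e_i\in\R^n$ and $y_i=1$. Give each sample its own chain of neurons with all weights equal to $r>0$, and set the other weights to zero. This network is the sum of $n$ networks for orthogonal one-point tasks. It is Clarke stationary if $\lambda n=r^{K-2}/(1+e^{r^K})$. To see this, make the zero entries of the hidden matrices slightly negative and take the limit of the gradients. A solution $r\ge1$ exists whenever $\lambda n\le1/(1+e)$. The first $K-1$ matrices have stable rank $\sqrt n$, which can therefore be of order $\lambda^{-1/2}$ at every depth.
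\end{remark}

\paragraph{Connectivity.}
With biases, the rebuilt network depends only on the predictions, so we can connect different networks through it. For distinct inputs and predictions $p=(p_i)$, let $\Lip(p)=\max_{i\ne j}\|p_i-p_j\|/\|x_i-x_j\|$.

\begin{theorem}[Connectivity with weight decay]\label{thm:connect}
Consider the model with biases, with $K\ge2$, distinct inputs, and a loss that is convex in the predictions. Let $\theta,\theta'$ have non-constant predictions $p,p'$, and let $\kappa\ge1$ be the ratio of the larger of $\Lip(p),\Lip(p')$ to the smaller. There is a path from $\theta$ to $\theta'$ on which
\begin{align*}
L(\theta_s)&\le\max\{L(\theta),L(\theta')\},\\
\|\theta_s\|^2&\le C^{2/K}\max\{\|\theta\|^2,\|\theta'\|^2\},\\
L_\lambda(\theta_s)&\le(C\kappa)^{2/K}\max\{L_\lambda(\theta),L_\lambda(\theta')\}.
\end{align*}
If $p=p'$, the path is silent.
\end{theorem}

Take $\theta'$ to be a non-constant global minimizer and let $K\gg\ln n$. Then $\theta$ can be separated from $\theta'$ by a barrier of constant relative height only if its predictions are exponentially closer to constant, or exponentially steeper, than the optimal ones. Some exception of this kind is needed, since growing a network from zero costs order $\lambda K$ before the predictions move noticeably.

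The loss of a factor $1+\Omega(1/K)$ is unavoidable.

\begin{proposition}[The order $1/K$ is optimal]\label{prop:sharp}
Consider the model with biases, inputs $-1,0,1\in\R$ and predictions $1,0,1$. For every $K\ge3$ and every width $m\ge2$, there are two minimum-norm networks $\theta,\theta'$ with these predictions such that every silent path between them satisfies
\[
\max_s\|\theta_s\|^2\ge(3/2)^{1/K}\|\theta\|^2 .
\]
\end{proposition}

\section{Low-rank bias of noisy gradient descent}\label{sec:noise}

In this section the network has no biases. The proofs are in Appendix~\ref{app:noise}. We begin with a fixed depth and low noise, where nothing is assumed about the data or the trajectory.

\begin{theorem}[Low noise]\label{thm:lownoise}
Fix the data, the loss, $K$, $m$, and $\lambda,E,\ve>0$. Let $\Delta>E\,(C^{2/K}-1)$. Run \eqref{eq:langevin} from level $E$ for a time $T\ge e^{\Delta/\tau}$. With probability tending to one as $\tau\to0$, we have $L_\lambda(\hat\theta)\le E+\ve$ and
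\[
\prk(\hat\theta)\le\sqrt2\,C^{1/K}+\ve\qquad\text{or}\qquad\|\hat\theta\|\le\ve .
\]
\end{theorem}

If $E<L(0)$ and $\ve$ is small, the second alternative is impossible. The theorem does not rely on convergence to the invariant law. That can take far longer, because the barrier around the zero network does not vanish with depth.

\paragraph{Polynomial time in the depth.}
In Theorem~\ref{thm:lownoise}, how small $\tau$ must be depends on $K$. We can control this dependence because Theorem~\ref{thm:escape} also applies to a block of a fixed number of layers. The noise then only has to find a way out in a space whose dimension does not grow with $K$.

We take $\lambda=\lambda_0/K$. This is the largest order at which a network can fit the data and still be better than the zero network. Call $\theta$ \emph{$S$-flat} if
\[
|f_{\theta'}(x_i)-f_\theta(x_i)|\le S\,\|\theta'-\theta\|\qquad(i=1,\dots,n)
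\]
whenever $\theta'$ differs from $\theta$ in a single layer and $\|\theta'-\theta\|\le1/S$.

\begin{theorem}[Polynomial time]\label{thm:poly}
Consider the logistic loss. Fix the data, $m$, numbers $\lambda_0,\alpha,\ve>0$ and a level $E<\ln2$. For every sufficiently large constant $a_1$ there is a constant $a_2$ with the following property. Run \eqref{eq:langevin} from level $E$ with
\[
\lambda=\frac{\lambda_0}{K},\qquad\tau=\frac{\lambda}{a_1\ln K},\qquad T\ge K^{a_2}.
\]
With probability tending to one as $K\to\infty$, we have $L_\lambda(\hat\theta)\le E+\ve$ and
\[
\prk(\hat\theta)\le\sqrt2+\ve\qquad\text{or}\qquad\hat\theta\text{ is not }K^\alpha\text{-flat}.
\]
\end{theorem}

The condition $E<\ln2$ says that the start is better than the zero network. By itself it only bounds the pseudo-rank by $O(\lambda_0^{-1/2})$, whereas the bound in the theorem does not depend on $\lambda_0$. The start can be a small perturbation of a high-rank solution. Indeed, the uniform law on a cube of side $K^{-c}$ contained in $\{L_\lambda\le E_0\}$ starts at level $E_0+c\lambda_0m(m+d)/a_1$.

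We do not rule out the second alternative. Flatness is a finite-radius version of a bound on the neural tangent kernel. \citet{jacot2023b} assumes such a bound, of order $K$, on the grounds that sharper minima are unstable at practical step sizes. Here any power of $K$ is allowed, and the norm is not assumed to be nearly optimal.

\section{Conclusions}

Depth does not remove high-rank stationary points, but it makes all of them cheap to leave. This holds for every dataset, and it is enough for noisy gradient descent to reach the rank bound previously known for minimum-norm networks.

The results have clear limits. They need width $2n$, and they preserve predictions only on the training set, so they say nothing about generalization. The noise is isotropic and time is continuous. The exponent $a_2$ depends on $n$ and $m$ and is large. It remains open to remove the flatness alternative from Theorem~\ref{thm:poly}, to treat minibatch noise, and to extend Theorem~\ref{thm:connect} to networks without biases.

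\appendix

\section{Additional related work}\label{sec:related}

The closest dynamical result is that of \citet{wang2024}. For matrix completion with deep \emph{linear} networks and weight decay, they show that SGD can jump from high-rank to low-rank minima but not back. \citet{sukenik2024} show that low-rank solutions can beat deep neural collapse. \citet{garrod2024} show, in a linear model, that the collapsed solution nevertheless remains a critical point with a positive semidefinite Hessian. \citet{tsipory2026} bound the training loss of Langevin dynamics with weight decay in smooth networks by a change of measure, an idea related to Lemma~\ref{lem:entropy} below.

\paragraph{Connectivity.}
\citet{nguyen2019} and \citet{kuditipudi2019} connect deep networks by freeing neurons and rebuilding layers on them, for the loss without weight decay. With weight decay, sublevel sets of two-layer networks of width above $n$ are connected \citep{kim2024}, which builds on \citet{haeffele2017}. For shallow networks, \citet{freeman2017} and \citet{baturin2026} bound barriers by quantities that decay with \emph{width}. \citet{draxler2018} observed experimentally that barriers also decrease with depth.

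\paragraph{Borrowed ideas.}
Carrying a signal on one or two neurons and rebalancing the layers is the construction of \citet{timor2023}. Fitting a finite sample through a one-dimensional bottleneck appears in \citet{jacot2023a}. We use the sign argument of \citet{bang1951} and the barycentric spanners of \citet{awerbuch2008}. Moving a single boundary is the classical reason why one-dimensional spin systems have low barriers; see the cut-width bound of \citet{berger2005}. Our dynamical proofs combine the free energy method of \citet{holley1971} with path estimates in the style of \citet{holley1989}. The new step is a silent path from an arbitrary network whose overhead in $\Pi$ depends only on $n$.

\section{Proofs from Section~\ref{sec:barriers}}\label{app:barriers}

We construct paths that control $\Pi$, and then convert them into paths that control the norm.

\begin{lemma}[Balancing]\label{lem:balance}
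For every path $(\theta_s)$ and every $\iota>0$ there is a path $(\tilde\theta_s)$ with $f_{\tilde\theta_s}=f_{\theta_s}$ and $\|\tilde\theta_s\|^2\le K(\Pi(\theta_s)+\iota)^{2/K}$. Each $\theta_s$ is joined to $\tilde\theta_s$ by a silent path on which the norm is largest at an endpoint.
\end{lemma}

\begin{proof}
If $c_1,\dots,c_K>0$ have product one, replacing $(W_k,b_k)$ by $(c_kW_k,\,c_1\cdots c_kb_k)$ preserves the function. Let $\nu_k(s)=\|W_k(s)\|_F+\iota'$. By compactness, we can choose $\iota'>0$ so that $\prod_k\nu_k(s)\le\Pi(\theta_s)+\iota$ for all $s$. The factors $c_k=(\prod_j\nu_j)^{1/K}/\nu_k$ give $\tilde\theta_s$. For the last claim use the factors $c_k^u$ with $u\in[0,1]$. The squared norm is convex in $u$.
\end{proof}

\subsection{A code for the training inputs}

Let $J$ be the projection onto the first $q$ coordinates. In the model without biases, all bias vectors below are zero.

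\begin{lemma}[Code]\label{lem:code}
In the model without biases, assume that the inputs have non-negative entries. There are $\phi_1,\dots,\phi_n\in\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] $\phi_i=(Fx_i+b)_+$ for some $F,b$ with $0<\|F\|_F\le n$.
\item[(ii)] $\phi_i=(D\phi_i+b')_+$ for some $D,b'$ with $\|D\|_F\le\sqrt{2n}$, $DJ=D$, $JD=J$ and $Jb'=0$.
\item[(iii)] Let $g$ be a vector-valued $\Gamma$-Lipschitz map, positively homogeneous if there are no biases. Then $g(x_i)=V\phi_i+b''$ for some $V,b''$ with $\|V\|_F\le2n^{5/2}\Gamma$.
\end{enumerate}
With biases, $g$ only needs to be defined and $\Gamma$-Lipschitz on the inputs, and $(V,b'')$ depends linearly on its values.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_N$ be distinct points, $1\le N\le n$. There is a vector $v$ with
\begin{equation}\label{eq:bang}
0<\|v\|\le\tfrac12,\qquad|\ip{v,u_i-u_j}|\ge n^{-2}\|u_i-u_j\|\quad\text{for all }i,j .
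\end{equation}
This is trivial for $N=1$. Otherwise let $\omega_l$ be the $\binom N2$ normalized differences, and choose signs $\sigma_l$ that maximize the norm of $v'=\sum_l\sigma_l\omega_l$. From $\|v'-2\sigma_l\omega_l\|\le\|v'\|$ we get $\sigma_l\ip{v',\omega_l}\ge1$. Take $v=v'/n^2$.

Order the points by $\ip{v,u_j}$ and put $\xi_j=\ip{v,u_j-u_1}$, so that $0=\xi_1<\dots<\xi_N$. Interpolate the values $g(u_j)$ linearly between the knots $\xi_j$. By \eqref{eq:bang}, all slopes have norm at most $n^2\Gamma$. Hence
\begin{equation}\label{eq:interp}
g(u_i)=g(u_1)+\sum_{j<N}c_j(\xi_i-\xi_j)_+,\qquad\|c_j\|\le2n^2\Gamma,
\end{equation}
where the $c_j$ are linear in the values of $g$. Below, $j$ ranges from $1$ to $\max\{N-1,1\}$, and we pad the list of features with zeros to length $n$.

\emph{With biases.} Let the $u_j$ be the distinct inputs. The features are $(\ip{v,x-u_1}-\xi_j)_+$, which gives (i). Each is obtained from the first by subtracting $\xi_j$ and applying the ReLU, which gives (ii). Equation \eqref{eq:interp} gives (iii).

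\emph{Without biases.} If all inputs vanish, take $\phi_i=0$, any $F$ of norm one, $D=J$ and $V=0$. Otherwise, let $y$ be the point of smallest norm in the convex hull of the normalized non-zero inputs. These have non-negative inner products, so $\|y\|^2\ge1/n$. By minimality, $e=y/\|y\|^2$ satisfies $\ip{e,x_i}\ge\|x_i\|$ for all $i$, and $\|e\|\le\sqrt n$.

Let the $u_j$ be the distinct points $x_i/\ip{e,x_i}$ with $x_i\ne0$. Then $\|u_j\|\le1$ and $\xi_j\in[0,1]$. The features are
\[
\ip{e,x}\qquad\text{and}\qquad\big(\ip{v,x}-\ip{v,u_j}\ip{e,x}\big)_+ .
\]
Each has a weight vector of norm at most $\sqrt n$, which gives (i). At $u_i$ they equal $1$ and $(\xi_i-\xi_j)_+$. So the rows $(1,0,\dots,0)$ and $(-\xi_j,1,0,\dots,0)$ give (ii) at the points $u_i$. Equation \eqref{eq:interp} and $\|g(u_1)\|\le\Gamma$ give (iii) there. Both extend to the $x_i$ by homogeneity.
\end{proof}

\subsection{Moving the boundary}

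\begin{lemma}[Exchange of two layers]\label{lem:exchange}
Consider two networks of depth two and hidden width $m\ge2n$, with weight matrices $(A,B)$ and $(A',B')$ and the same predictions on $n$ inputs. Suppose that $A'\ne0$ and that, in the second network, all parameters of the hidden neurons beyond the first $n$ are zero. Then the two are joined by a silent path on which
\[
\Pi\le\max\big\{2n\|A\|_F\|B\|_F,\ \sqrt2\,\|A'\|_F\|B'\|_F\big\}.
\]
\end{lemma}

\begin{proof}
Let $A_j$ be the rows of $A$ and $B_j$ the columns of $B$, and put $\alpha=\|A\|_F$, $\beta=\|B\|_F$. Whenever we scale the incoming weights of a neuron, we scale its bias too.

\emph{Step 1: free the neurons.} A neuron with $A_j=0$ is constant. Shrink its outgoing weights to zero, compensating in the output bias if there is one. For the other neurons, let $\eta_j\in\R^n$ be the vector of activations on the inputs, divided by $\|A_j\|$. Among the $\eta_j$, choose a basis $(\eta_l)_{l\in\mathcal S}$ of their span with the largest volume. Then $|\mathcal S|\le n$, and Cramer's rule gives
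\[
\eta_j=\sum_{l\in\mathcal S}c_{jl}\eta_l,\qquad|c_{jl}|\le1 .
\]
Scale the incoming weights of each $l\in\mathcal S$ up to norm $\alpha$, and its outgoing weights down by the same factor. The two norms stay at most $\sqrt{n+1}\,\alpha$ and $\beta$.

The same predictions are now produced by the outgoing matrix with columns
\[
\alpha^{-1}\sum_jc_{jl}\|A_j\|B_j\quad(l\in\mathcal S),\qquad 0\quad(l\notin\mathcal S).
\]
Each column has norm at most $\beta$ by Cauchy--Schwarz. Move linearly to this matrix, and then shrink the incoming weights and biases outside $\mathcal S$ to zero. So far $\Pi\le\sqrt{n(n+1)}\,\alpha\beta$, and at the end $\Pi\le n\alpha\beta$.

\emph{Step 2: make room.} A neuron can be moved to an empty position. Multiply all its parameters by $\cos u$ in the old position and by $\sin u$ in the new one, for $u\in[0,\pi/2]$. This preserves the function and both norms. Since $m\ge2n$, we can move all of $\mathcal S$ out of the first $n$ positions. If $\mathcal S\ne\emptyset$, rescale the two layers by reciprocal factors until the first has norm $\|A'\|_F$. Call the result $(\tilde A,\tilde B)$. In all cases $\|\tilde A\|_F\le\|A'\|_F$ and $\|A'\|_F\|\tilde B\|_F\le n\alpha\beta$.

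\emph{Step 3: merge.} Move linearly through
\[
(\tilde A,\tilde B)\ \to\ (\tilde A+A',\tilde B)\ \to\ (\tilde A+A',B')\ \to\ (A',B'),
\]
and move the biases of each layer in the same way. This is silent, because the two networks use disjoint neurons and have the same predictions. Throughout, $\Pi\le\sqrt2\max\{n\alpha\beta,\|A'\|_F\|B'\|_F\}$.
\end{proof}

For a network $\theta$ and $0\le k\le K$, put
\[
\Lambda_k=\prod_{j\le k}\|W_j\|_2,\qquad P_k=q^{k/2}\Lambda_k\prod_{j>k}\|W_j\|_F .
\]
Thus $P_0=\Pi(\theta)$ and $P_K=q^{K/2}\Lambda(\theta)$.

\begin{lemma}[Sweep]\label{lem:sweep}
Under the assumption of Lemma~\ref{lem:code}, there is a silent path from $\theta$ on which $\Pi\le4\sqrt2\,n^5\max_kP_k$, and at whose end $\Pi\le3n^4P_K$.
\end{lemma}

\begin{proof}
If $K=1$, shrink to zero the part of $W_1$ that acts on the orthogonal complement of the inputs. What remains has rank at most $n$, and hence Frobenius norm at most $\sqrt n\,\|W_1\|_2$.

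Let $K\ge2$. Apply Lemma~\ref{lem:code}(iii) to the map $x\mapsto z_k(x)$ of the original network. This gives $V_k$ with $\|V_k\|_F\le2n^{5/2}\Lambda_k$. Place the code on the first $n$ neurons of a layer, pad with zeros, and define
\begin{align*}
\theta^1&=(F,\ V_2,\ W_3,\dots,W_K),\\
\theta^k&=(F,\ \underbrace{J,\dots,J}_{k-2},\ D,\ V_{k+1},\ W_{k+2},\dots,W_K)\qquad(2\le k\le K-1).
\end{align*}
Each matrix comes with its own bias, which is zero for $J$. On input $x_i$, layer $k$ of $\theta^k$ outputs $\phi_i$, and layer $k+1$ has the original preactivation. So all these networks have the predictions of $\theta$.

To go from $\theta$ to $\theta^1$, exchange $(W_1,W_2)$ for $(F,V_2)$ by Lemma~\ref{lem:exchange}. On this path $\Pi\le2\sqrt2\,n^{7/2}P_0$.

To go from $\theta^{k-1}$ to $\theta^k$, exchange $(V_k,W_{k+1})$ for $(D,V_{k+1})$, with inputs $\phi_i$. Since $\Lambda_{k+1}\le\Lambda_k\|W_{k+1}\|_F$, the product of the norms of these two layers stays at most
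\[
\max\{4n^{7/2},4n^3\}\,\Lambda_k\|W_{k+1}\|_F .
\]
The earlier layers contribute a factor of at most $\sqrt2\,n^{3/2}q^{k/2}$, and the later ones are unchanged. Hence $\Pi\le4\sqrt2\,n^5P_k$. If $k\ge3$, layer $k-1$ still equals $D$, but only its first $q$ neurons are now read. Shrinking its other rows and biases to zero turns it into $J$.

At the end, $\Pi(\theta^{K-1})\le\sqrt2\,n^{3/2}q^{K/2}\|V_K\|_F\le3n^4P_K$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:escape} and Corollary~\ref{cor:barrier}}

Let the $P_k$ be those of $\theta$. First shrink the part of $W_1$ that acts on the orthogonal complement of the inputs. This is silent and lowers the product to some
\[
\Pi'\le\min\{\Pi(\theta),\sqrt n\,P_1\}.
\]
Choose $a\in\{1,\dots,K\}$ that maximizes $P_a$. If $a=K$, stop. Otherwise apply Lemma~\ref{lem:sweep} to the block of layers $a+1,\dots,K$, whose inputs $h_a(x_i)$ are non-negative. The numbers $P$ of this block, multiplied by the Frobenius norms of the first $a$ layers, are $\Pi'P_k/P_a$ for $a\le k\le K$. By the choice of $a$, none exceeds $\Pi'$. In both cases we obtain a silent path with
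\[
\max_s\Pi(\theta_s)\le4\sqrt2\,n^5\,\Pi(\theta)<C\,\Pi(\theta),
\]
\[
\Pi(\theta_1)\le3n^4\,\Pi'\frac{P_K}{P_a}\le3n^{9/2}P_K<Cq^{K/2}\Lambda(\theta).
\]
Apply Lemma~\ref{lem:balance} with $\iota$ smaller than the slack in both strict inequalities, and begin with the path from $\theta$ to $\tilde\theta_0$. The squared norm never exceeds
\[
\max\big\{\|\theta\|^2,\ K(C\,\Pi(\theta))^{2/K}\big\}\le C^{2/K}\|\theta\|^2 .
\]
At the end it is at most
\[
qC^{2/K}K\Lambda(\theta)^{2/K}=\frac{qC^{2/K}}{\prk(\theta)^2}\,K\,\Pi(\theta)^{2/K}\le\frac{qC^{2/K}}{\prk(\theta)^2}\,\|\theta\|^2 .
\]
This proves the theorem. Under the assumption of the corollary, the final norm is smaller than $\|\theta\|$, and the loss is constant along the path. The last claim of the corollary follows from $e^u-1\le2u$ on $[0,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:connect}}

For $q=1$ the sequence $P_k$ is non-increasing. So Lemma~\ref{lem:sweep}, applied to the whole network, gives a silent path with $\Pi<C\,\Pi(\theta)$. In the network at its end, the first $K-1$ layers depend only on the inputs, and the last layer is linear in $p$. Denote this network by $\theta[p]$. By Lemma~\ref{lem:code} it is defined for every $p$, and
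\[
\Pi(\theta[p])\le3n^4\Lip(p).
\]
Follow the sweep from $\theta$ to $\theta[p]$, then the segment $\theta[(1-s)p+sp']$, and then the sweep of $\theta'$ backwards. Balance this path by Lemma~\ref{lem:balance} with small $\iota$, and reattach the endpoints $\theta$ and $\theta'$.

On each sweep, the loss is that of the corresponding endpoint, and the squared norm is at most $C^{2/K}$ times that of the endpoint. All three bounds follow there.

On the segment, convexity gives $L\le\max\{L(\theta),L(\theta')\}$. Since $\Lip$ is convex, the squared norm is at most
\[
K\big(C\max\{\Lip(p),\Lip(p')\}\big)^{2/K}=K\big(C\kappa\min\{\Lip(p),\Lip(p')\}\big)^{2/K}.
\]
Now $K\Lip(p)^{2/K}\le\|\theta\|^2$, and likewise for $\theta'$. The left side therefore gives the second bound of the theorem. The right side is at most $(C\kappa)^{2/K}\min\{\|\theta\|^2,\|\theta'\|^2\}$, which gives the third. \qed

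\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $u_k=h_k(1)-h_k(0)$ and $v_k=h_k(-1)-h_k(0)$. For $\alpha,\beta>0$ put
\[
N_k=\max\big\{\|\alpha u_k+\beta v_k\|,\ \|\alpha u_k\|,\ \|\beta v_k\|\big\}.
\]
The ReLU is monotone and $1$-Lipschitz. So in each of the three vectors defining $N_{k+1}$, the coordinate of a neuron with weights $w$ equals $\ip{w,\gamma\alpha u_k+\gamma'\beta v_k}$ for some $\gamma,\gamma'\in[0,1]$. By convexity this is at most $\|w\|N_k$ in absolute value. Hence $N_{k+1}\le\|W_{k+1}\|_FN_k$. The same argument applies to the output layer, so the predictions $1,0,1$ force
\begin{equation}\label{eq:N}
\alpha+\beta\le N_k\prod_{j>k}\|W_j\|_F\qquad(0\le k<K).
\end{equation}
Taking $k=0$ and $\alpha=\beta=1$ gives $\Pi\ge2$.

Two networks attain $\Pi=2$. The first computes $(x)_+$ and $(-x)_+$ in layer $1$. The second computes $x+1$ in layer $1$, and $(x)_+$ and $(-x)_+$ in layer $2$. Both then add the two neurons and copy the sum to the output. After exact balancing, both have the minimal squared norm $K4^{1/K}$.

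The cosine of the angle between $u_1$ and $v_1$ is $0$ in the first network and $-1$ in the second. Neither vector vanishes on a silent path, so the cosine equals $-1/2$ somewhere. At that point take $\alpha=1/\|u_1\|$ and $\beta=1/\|v_1\|$. Then $N_1=1$, and \eqref{eq:N} gives
\[
\prod_{j>1}\|W_j\|_F^2\ge\frac{4}{\|u_1\|\|v_1\|}.
\]
A first-layer neuron with weight $w$ contributes $\gamma w$ to $u_1$ and $-\gamma'w$ to $v_1$, with $\gamma,\gamma'\in[0,1]$. Since $\gamma^2+\gamma'^2-\gamma\gamma'\le1$,
\[
\|W_1\|_F^2\ge\|u_1\|^2+\|v_1\|^2+\ip{u_1,v_1}\ge\tfrac32\|u_1\|\|v_1\|.
\]
So $\Pi^2\ge6$ at this point, and the squared norm is at least $K6^{1/K}$. \qed

\section{Proofs from Section~\ref{sec:noise}}\label{app:noise}

Write the density of $\theta(t)$ as $\rho_t=g_t^2e^{-L_\lambda/\tau}$ with $g_t\ge0$, and put
\[
\mathcal I=\frac1T\int_0^T\!\!\int\|\nabla g_t\|^2e^{-L_\lambda/\tau}\,d\theta\,dt .
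\]
Since $\hat\theta$ has a density, its weight matrices are non-zero almost surely.

\begin{lemma}\label{lem:entropy}
Let the run start at level $E$. If $2\pi\tau\le\lambda$, then $\mathcal I\le E/(4\tau^2T)$. For fixed $E'>E$, we have $\Prob(L_\lambda(\hat\theta)>E')\to0$ as $\tau\to0$ and $\tau/\lambda\to0$, uniformly in $K$ and $T$.
\end{lemma}

\begin{proof}
Since $L\ge0$, a Gaussian integral shows that $\int e^{-cL_\lambda/\tau}\le1$ whenever $2\pi\tau\le c\lambda$. Taking $c=1$ gives $d\rho_0/d\mu\le e^{E/\tau}$, and so $\mathrm{KL}(\rho_0\|\mu)\le E/\tau$.

We use two standard facts about reversible diffusions \citep{bakry2014}. First, $d\rho_t/d\mu$ evolves by a Markov semigroup, so its supremum does not increase. Thus $\rho_t\le e^{(E-L_\lambda)/\tau}$ for all $t$. Second, entropy is dissipated at the rate of the Fisher information, which gives $4\tau T\,\mathcal I\le\mathrm{KL}(\rho_0\|\mu)$. For a bounded initial density $d\rho_0/d\mu$, this follows by differentiating the entropy of $d\rho_t/d\mu+\iota$ and letting $\iota\to0$. The bound on $\mathcal I$ follows.

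Finally, choose $c\in(0,1)$ with $(1-c)E'>E$. Then
\[
\rho_t(L_\lambda>E')\le e^{(E-(1-c)E')/\tau}\int e^{-cL_\lambda/\tau}\to0 .\qedhere
\]
\end{proof}

The next lemma turns escape paths into a bound on probability. It needs no bound on the length of the paths and no measurable choice of them.

\begin{lemma}\label{lem:paths}
Let $U:\R^N\to\R$ be continuous and $\mathcal A\subset\R^N$ measurable. Let $R\ge1\ge\delta>0$ and $H,\gamma>0$. Suppose that from every $\vartheta\in\mathcal A$ there is a path in the ball of radius $R$ about the origin such that
\begin{itemize}
\item $U\le U(\vartheta)+H$ within distance $\delta$ of the path, and
\item $U\le U(\vartheta)-\gamma$ within distance $\delta$ of its end.
\end{itemize}
Put $M=(8R\sqrt N/\delta)^N$. Then for every $g\in H^1_{\mathrm{loc}}(\R^N)$,
\[
\int_{\mathcal A}g^2e^{-U/\tau}\le8M^3\Big(e^{-\gamma/\tau}\int g^2e^{-U/\tau}+e^{H/\tau}\int\|\nabla g\|^2e^{-U/\tau}\Big).
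\]
\end{lemma}

\begin{proof}
Tile $\R^N$ by closed cubes of side $\delta/(3\sqrt N)$. At most $M$ of them meet the ball. For a cube $Q$, let $Q^*$ be the concentric cube with three times the side. It has diameter $\delta$ and contains every cube $Q'$ that touches $Q$. Compare $g$ with its mean on $Q^*$ and use the Poincar\'e inequality there, whose constant is at most one. This gives
\[
\|g\|_{L^2(Q)}\le\|g\|_{L^2(Q')}+2\|\nabla g\|_{L^2(Q^*)} .
\]
Let $\vartheta\in\mathcal A\cap Q_0$. The cubes that meet its path contain a chain $Q_0,\dots,Q_l$ of consecutively touching cubes, with $l\le M$ and with the end of the path in $Q_l$. Adding the inequalities along the chain and squaring,
\[
\int_{Q_0}g^2\le2\int_{Q_l}g^2+8M^2\max_j\int_{Q_j^*}\|\nabla g\|^2 .
\]
We have $U\le U(\vartheta)-\gamma$ on $Q_l$ and $U\le U(\vartheta)+H$ on each $Q_j^*$. Therefore
\[
e^{-U(\vartheta)/\tau}\int_{Q_0}g^2\le2e^{-\gamma/\tau}\int g^2e^{-U/\tau}+8M^2e^{H/\tau}\int\|\nabla g\|^2e^{-U/\tau}.
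\]
The supremum of the left side over $\vartheta\in\mathcal A\cap Q_0$ bounds $\int_{\mathcal A\cap Q_0}g^2e^{-U/\tau}$. Sum over the at most $M$ choices of $Q_0$.
\end{proof}

We may apply the lemma to a block of coordinates of $\theta$, with the other coordinates fixed. If the constants do not depend on the fixed coordinates, then integrating over them and averaging over time gives
\begin{equation}\label{eq:prob}
\Prob(\hat\theta\in\mathcal A)\le8M^3\big(e^{-\gamma/\tau}+e^{H/\tau}\,\mathcal I\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lownoise}}

Choose $E'\in(E,E+\ve)$ and $H$ with $E'(C^{2/K}-1)<H<\Delta$. Let
\[
\mathcal A=\big\{\theta:\ L_\lambda(\theta)\le E',\ \ \|\theta\|\ge\ve,\ \ \prk(\theta)\ge\sqrt2\,C^{1/K}+\ve\big\}.
\]
For $\theta\in\mathcal A$, the path of Theorem~\ref{thm:escape} stays in a fixed ball and raises $L_\lambda$ by at most $E'(C^{2/K}-1)$. At its end, $L_\lambda$ has decreased by at least
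\[
2\gamma:=\frac{\lambda\ve^2}{2}\Big(1-\frac{2C^{2/K}}{(\sqrt2\,C^{1/K}+\ve)^2}\Big)>0 .
\]
Since $L_\lambda$ is uniformly continuous on bounded sets, Lemma~\ref{lem:paths} applies with some $\delta$ that does not depend on $\tau$. By \eqref{eq:prob} and Lemma~\ref{lem:entropy},
\[
\Prob(\hat\theta\in\mathcal A)\le8M^3\Big(e^{-\gamma/\tau}+\frac{E}{4\tau^2}e^{(H-\Delta)/\tau}\Big)\to0 .
\]
Lemma~\ref{lem:entropy} also gives $\Prob(L_\lambda(\hat\theta)>E')\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Below, ``flat'' means $K^\alpha$-flat, and $K$ is large. We take $a_2\ge3$, so that Lemma~\ref{lem:entropy} gives $\mathcal I\le K^{3-a_2}\le1$. Fix $E'$ with $E<E'<\min\{E+\ve,\ln2\}$. By the same lemma, $L_\lambda(\hat\theta)\le E'$ with probability tending to one. On this event,
\begin{equation}\label{eq:apriori}
\|\hat\theta\|^2\le\frac{2K}{\lambda_0},\qquad\Lambda(\hat\theta)\ge\max_i|f_{\hat\theta}(x_i)|\ge\ln2-E' .
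\end{equation}
The last inequality holds because the logistic loss is $1$-Lipschitz and equals $\ln2$ at zero.

\paragraph{Step 1: no layer nearly annihilates a sample.}
Fix a sample $i$, a hidden layer $k$ and a neuron $j$. Let $\mathcal N$ be the event that $\theta$ is flat and
\[
0<z_{k,j}(x_i)<K^{-\alpha-4}\|h_{k-1}(x_i)\|.
\]
Fix the earlier layers, with $h_{k-1}(x_i)\ne0$. Let $y$ be the component of row $j$ of $W_k$ in the direction of $h_{k-1}(x_i)$, and fix all remaining coordinates. On the resulting line, $\mathcal N$ lies in $0<y<K^{-\alpha-4}$.

Suppose that the line meets $\mathcal N$. By flatness, $L_\lambda$ then varies by at most $3K^{-2}\le\tau$ on the interval $Y=[0,K^{-\alpha-2}]$. Moreover,
\[
\sup_Yg_t^2\le\frac{2}{|Y|}\int_Yg_t^2+2|Y|\int_Y(\partial_yg_t)^2 .
\]
Together these give
\[
\int_{\mathcal N}g_t^2e^{-L_\lambda/\tau}dy\le6K^{-2}\int\big(g_t^2+(\partial_yg_t)^2\big)e^{-L_\lambda/\tau}dy .
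\]
Hence $\Prob(\hat\theta\in\mathcal N)\le6K^{-2}(1+\mathcal I)\le12K^{-2}$. Take a union bound over the at most $nmK$ triples $(i,j,k)$. With probability tending to one, if $\hat\theta$ is flat, then for all samples and hidden layers
\begin{equation}\label{eq:alive}
h_k(x_i)=0\qquad\text{or}\qquad\|h_k(x_i)\|\ge K^{-\alpha-4}\|h_{k-1}(x_i)\| .
\end{equation}

\paragraph{Step 2: no block of moderate norm has high rank.}
Fix an integer $w\ge2$ and numbers $R>1>\eta>0$. They are chosen in Step~3 and depend only on $n,m,\lambda_0,\ve$. Divide the layers into consecutive blocks of length $w$, leaving fewer than $w$ layers over. For a block $I=\{k+1,\dots,k+w\}$ with parameters $\theta_I$, let $\mathcal A_I$ be the set of flat $\theta$ such that
\[
\eta\le\|\theta_I\|\le R,\qquad\prk(\theta_I)\ge\sqrt2\,C^{1/w}+\eta,
\]
and
\begin{equation}\label{eq:block}
\|h_{k+w-1}(x_i)\|\ge K^{-(\alpha+4)w}\|h_k(x_i)\|\qquad\text{for all }i .
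\end{equation}
The positive constants $c_1,c_2,\dots$ below do not depend on $K$, $a_1$, $a_2$, the block, or the parameters outside it.

Fix the parameters outside $I$, and let $\theta\in\mathcal A_I$. Apply Theorem~\ref{thm:escape} to the block, with inputs $h_k(x_i)$. The path preserves the predictions of the whole network and stays in the ball of radius $RC^{1/w}$. It raises $L_\lambda$ by at most $c_1\lambda$, and at its end $L_\lambda$ has decreased by at least $2c_2\lambda$.

Now move the block by at most $\delta=K^{-\alpha-(\alpha+4)w-2}$ from any point of the path. The block has bounded weights and no biases, so $z_{k+w}(x_i)$ changes by a vector $\zeta_i$ with
\[
\|\zeta_i\|\le c_3\delta\,\|h_k(x_i)\| .
\]
If $h_k(x_i)=0$, nothing changes. Otherwise put $h=h_{k+w-1}(x_i)$, computed in the original network $\theta$. The same change of $z_{k+w}(x_i)$ is produced in $\theta$ by adding $\zeta_ih^\top/\|h\|^2$ to $W_{k+w}$. By \eqref{eq:block}, this matrix has norm at most $c_3K^{-\alpha-2}$. The later layers are the same in both networks, so flatness of $\theta$ shows that the prediction changes by at most $c_3K^{-2}$. Thus $L_\lambda$ changes by $O(K^{-2})=o(\lambda)$.

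Lemma~\ref{lem:paths} therefore applies to the block, with $H=2c_1\lambda$ and $\gamma=c_2\lambda$. The block has at most $wm(m+d)$ coordinates, so $8M^3\le K^{c_4}$. Since $\lambda/\tau=a_1\ln K$, inequality \eqref{eq:prob} gives
\[
\Prob(\hat\theta\in\mathcal A_I)\le K^{c_4}\big(K^{-c_2a_1}+K^{2c_1a_1+3-a_2}\big).
\]
Take $a_1\ge(c_4+2)/c_2$ and $a_2=2c_1a_1+c_4+5$. The right side is then at most $2K^{-2}$. So, with probability tending to one, $\hat\theta$ lies in none of the sets $\mathcal A_I$.

\paragraph{Step 3: the other blocks are few.}
Suppose that $\hat\theta$ is flat, satisfies \eqref{eq:apriori} and \eqref{eq:alive}, and lies in no $\mathcal A_I$. A block with $\prk(\hat\theta_I)\ge\sqrt2\,C^{1/w}+\eta$ must then be of one of three kinds.
\begin{itemize}
\item It violates \eqref{eq:block}. By \eqref{eq:alive}, the activation of some sample becomes zero inside the block. It stays zero afterwards, so there are at most $n$ such blocks.
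\item It has $\|\hat\theta_I\|>R$. By \eqref{eq:apriori}, such blocks contain at most $2wK/(\lambda_0R^2)$ layers.
\item It has $\|\hat\theta_I\|<\eta$. If such blocks contain $l$ layers, then $\ln u\le u^2$ gives $\ln\Lambda(\hat\theta)\le2K/\lambda_0-l\ln(1/\eta)$. By \eqref{eq:apriori}, $l\le(2K/\lambda_0+O(1))/\ln(1/\eta)$.
\end{itemize}
Every stable rank lies in $[1,\sqrt m]$. Therefore
\[
\ln\prk(\hat\theta)\le\ln\big(\sqrt2\,C^{1/w}+\eta\big)+\Big(\frac{2w}{\lambda_0R^2}+\frac{2}{\lambda_0\ln(1/\eta)}+o(1)\Big)\ln\sqrt m .
\]
Choose $w$ large, and then $R$ large and $\eta$ small. For large $K$, the right side is below $\ln(\sqrt2+\ve)$. \qed

\end{document}
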